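# Tracking Performance of Arbitrary Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tracking performance of an adaptive algorithm can be read off from its stationary analysis when the algorithm is a mean-square contraction. We determine what can be inferred when nothing is known about the algorithm except its stationary performance. Consider any bounded loss and any learner with excess risk at most $\rho(n)$ on $n$ independent samples from any distribution. Let the data distribution follow a random walk whose steps have size $\xi$ and bias $\beta$ in total variation. Using the learner as a black box, we construct a tracker with excess risk $O(\min_n\{\bar\rho(n)+n\beta+n^2\xi^2\})$, where $\bar\rho$ is the running average of $\rho$. No convexity, stability or uniform convergence is assumed. For walks driven by independent innovations of bounded influence, one call to the learner suffices. A matching lower bound shows that the law cannot be improved. For example, the stationary rate $n^{-1/2}$ implies the tracking rate $\xi^{2/5}$ under zero-mean drift, and in general nothing better.

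**Index Terms:** Online learning, tracking performance, non-stationary environment, random walk, black-box reduction.

## I. Problem Formulation

A learning problem consists of a data space $\mathcal X$, a set of models $\mathcal W$, and a loss $Q(w;x)\in[0,1]$. For a distribution $P$ on $\mathcal X$, the risk, the optimal risk and the excess risk are

$$J(w;P)\triangleq\int Q(w;x)P(dx),\quad V(P)\triangleq\inf_{w\in\mathcal W}J(w;P),\quad \mathrm{ER}(w;P)\triangleq J(w;P)-V(P).\tag{1}$$

At each time $i$, a tracker observes $x_i\sim P_i$ and returns a model $w_i$. Its tracking error is $\mathbb E\,\mathrm{ER}(w_i;P_i)$.

Vlaski, Rizk and Sayed [1] showed that a tracking bound follows from a stationary bound by adding a drift penalty, and that the penalty is of smaller order when the drift has zero mean. Their argument needs a recursion that contracts towards a fixed point in a Euclidean norm. We ask whether these two conclusions come from the contraction or from learnability itself. We therefore assume only the following.

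**Definition 1 (Learning curve).** *Let $\rho$ be non-increasing with $\rho(1)=1$. A possibly randomized map $\mathcal A$ from finite samples to $\mathcal W$ has learning curve $\rho$ if, for every $n$, every distribution $P$ on $\mathcal X$, and i.i.d. $y_1,\dots,y_n\sim P$,*

$$\mathbb E\,\mathrm{ER}(\mathcal A(y_1,\dots,y_n);P)\le\rho(n).\tag{2}$$

Nothing is assumed about the behavior of $\mathcal A$ on data that are not i.i.d. Let $\bar\rho(n)\triangleq\frac1n\sum_{k\le n}\rho(k)$. Then $\bar\rho$ is non-increasing, $n\bar\rho(n)$ is non-decreasing, and $\bar\rho(n)\ge\max\{\rho(n),1/n\}$.

Suppose $P_i$ moves by steps of size $\xi$ whose conditional mean has size $\beta$. We show that $\mathcal A$ can be turned into a tracker with error of order

$$\min_{n\ge1}\ \big\{\bar\rho(n)+n\beta+n^2\xi^2\big\}\tag{3}$$

(Theorems 1 and 2). Conversely, for each curve that falls no faster than $1/n$, there is a problem on which no tracker beats (3) with $\rho$ in place of $\bar\rho$ (Theorem 3). The bounds agree up to a constant for every power law $n^{-\alpha}$ with $0<\alpha<1$. For the remaining such curves they agree up to a logarithm.

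The main point is the last term in (3). In a Euclidean space, a zero-mean walk is easier to track because it travels only $\sqrt n\,\xi$ in $n$ steps. In total variation it can travel the full distance $n\xi$, since different steps may act on disjoint parts of $\mathcal X$. The tracker nevertheless pays only the *square* of that distance.

We measure drift on the distribution, because a general problem has no distinguished minimizer. Our results therefore complement those of [1] and do not contain them. Like the step-size in [1], the window $n$ is tuned to the drift level.

*Notation.* For a signed measure $q$ of total mass zero, $\|q\|=\sup_A|q(A)|$. Thus $|\int g\,dq|\le(\sup g-\inf g)\|q\|$, and $V$ is concave and 1-Lipschitz. We extend $J(w;\cdot)$ linearly to signed measures. We write $[n]=\{1,\dots,n\}$, and $\hat x_S$ for the empirical distribution of $(x_t)_{t\in S}$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between lines. The space $\mathcal X$ is Polish, and suprema and selections are assumed measurable. A tracker draws fresh randomness at each time.

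### A. Related Works

Tracking under random-walk models is classical for adaptive filters [2]. Extensions to strongly convex problems and contractive maps appear in [1], [3], [4].

Drift in total variation was studied in [5]. For classes of VC dimension $d$ and arbitrary steps of size $\xi$, the optimal agnostic error is of order $(d\xi)^{1/3}$ [6], [7]. Later work treats other function classes, dependent data, unknown drift and fast rates [8]–[11]. These analyses rely on uniform or localized convergence of empirical risks, and they charge for the distance travelled. Restarting schemes [12] and uniform martingale laws [13] require adversarial regret bounds or sequential complexity bounds. Definition 1 implies none of these properties; in particular, learnable problems need not satisfy uniform convergence [14]. We know of no published bound that obtains a zero-mean gain from Definition 1 alone.

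Our proofs draw on several earlier ideas. A learner is run on an empirical distribution in [14], with subsamples small enough to make repetitions unlikely. Lemma 2 accounts for the repetitions instead, and is related to the comparison of i.i.d. and transductive learning in [15]. It also uses Hoeffding's comparison of sampling with and without replacement [16]. The search over resamples in Section II-D resembles bumping [17] and RANSAC [18]. Lemma 3 applies Lindeberg replacement to a soft maximum, as in [19], to obtain an offset inequality in the spirit of [20].

## II. Tracking Analysis

### A. Non-stationary environments

**Assumption 1 (Random walk).** *The distributions $P_i$ and samples $x_i$ are adapted to a filtration $\mathcal F_i$. Given $\mathcal F_{i-1}$ and $P_i$, the sample $x_i$ has law $P_i$. With $q_i\triangleq P_i-P_{i-1}$ and $\bar q_i\triangleq\mathbb E[q_i|\mathcal F_{i-1}]$,*

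$$\mathbb E\|q_i\|^2\le\xi^2,\qquad \mathbb E\|\bar q_i\|\le\beta.\tag{4}$$

We may take $\beta\le\xi\le1$, and we assume $\xi>0$. The case $\beta=\xi$ allows arbitrary drift, while $\beta=0$ is the zero-mean case. Increments may depend on the whole past, including past samples. We abbreviate

$$\eta(n)\triangleq n\beta+n^2\xi^2.$$

For example, consider a logistic model whose features have a fixed law with second-moment matrix $R$. Let its parameter take independent zero-mean steps $\omega_i$ with $\mathbb E\,\omega_i^{\mathsf T}R\,\omega_i\le s^2$. The first two derivatives of the logistic function are bounded by $1/4$ and $1/10$. Hence (4) holds with $\xi=s/4$ and $\beta=s^2/20\le\xi^2$, so that $\eta(n)\le2n^2\xi^2$.

The first step is to show that a window of data is an i.i.d. sample in which a fraction $\eta(n)$ of the entries has been altered.

**Lemma 1 (Coupling).** *Fix any time and relabel it as $0$. Under Assumption 1 there are $y_1,\dots,y_n$, i.i.d. with law $P_0$ given $\mathcal F_0$, such that*

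$$\mathbb E\,|\{t\in[n]:x_t\ne y_t\}|\le n\,\eta(n).\tag{5}$$

*Moreover, if $\Psi$ is a bounded, convex, 1-Lipschitz functional on distributions that is determined by $\mathcal F_0$, then*

$$\max\{\mathbb E\Psi(\hat x_{[n]}),\ \mathbb E\Psi(P_n)\}\le\mathbb E\Psi(\hat y_{[n]})+8\eta(n).\tag{6}$$

*Proof.* Write $\mathbb E_0$ for expectation given $\mathcal F_0$. Let $\Phi:\mathcal X^n\to\mathbb R$ be 1-Lipschitz in Hamming distance, and put

$$\phi_t(P)\triangleq\int\Phi(x_1,\dots,x_{t-1},z_t,\dots,z_n)\,P(dz_t)\cdots P(dz_n).$$

We have $\phi_{n+1}=\Phi(x)$ and $\mathbb E_0\phi_{t+1}(P_t)=\mathbb E_0\phi_t(P_t)$. Therefore

$$\mathbb E_0\Phi(x)-\phi_1(P_0)=\sum_{t=1}^n\mathbb E_0[\phi_t(P_t)-\phi_t(P_{t-1})].$$

Consider the polynomial $\tau\mapsto\phi_t(P_{t-1}+\tau q_t)$ on $[0,1]$. Its derivative at zero is a sum of at most $n$ terms $\int g\,dq_t$, where $g$ is determined by $\mathcal F_{t-1}$ and has oscillation at most one. Its mean given $\mathcal F_{t-1}$ is thus at most $n\|\bar q_t\|$.

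The second derivative is a sum of at most $n^2$ terms $\iint g\,dq_t\,dq_t$, where $g$ has oscillation at most one in each argument. The inner integral lies in $[-\|q_t\|,\|q_t\|]$, so each term is at most $2\|q_t\|^2$. Taylor's formula gives

$$\mathbb E_0\Phi(x)-\phi_1(P_0)\le\sum_{t=1}^n\mathbb E_0\big[n\|\bar q_t\|+n^2\|q_t\|^2\big].$$

By Kantorovich–Rubinstein duality [21, Thm. 1.14], the supremum of the left side over $\Phi$ is the least expected Hamming distance among couplings of the conditional law of $x$ with $P_0^{\otimes n}$. Averaging over $\mathcal F_0$ proves (5), and with it the bound on $\mathbb E\Psi(\hat x_{[n]})$.

For the other bound, freeze the walk at time $n$ and draw $n$ further samples from $P_n$, with empirical distribution $G$. Assumption 1 still holds, and $\mathbb E\Psi(P_n)\le\mathbb E\Psi(G)$ by Jensen's inequality. Applying (5) with length $2n$ gives $\mathbb E\Psi(G)\le\mathbb E\Psi(\hat y_{[n]})+2\eta(2n)$. Finally, $\eta(2n)\le4\eta(n)$. ∎

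Lemma 1 does not settle the problem, because Definition 1 allows $\mathcal A$ to fail when a single entry is altered.

### B. Resampling a stationary learner

We will use (2) only on empirical distributions. Define a rule $\mathcal B$ on $m$ points $z_1,\dots,z_m$ as follows. Draw $m$ independent uniform indices from $[2m]$. Relabel their distinct values as $1,2,\dots$ in order of first appearance, obtaining $u'_1,\dots,u'_m\in[m]$. Return $\mathcal A(z_{u'_1},\dots,z_{u'_m})$.

**Lemma 2 (Resampling).** *Let $\mathcal A$ have learning curve $\rho$. For i.i.d. $y_t\sim P$,*

$$0\le V(P)-\mathbb EV(\hat y_{[n]})\le5\bar\rho(n).\tag{7}$$

*If $z_1,\dots,z_{m+1}$ are drawn without replacement from a population of at least $2m$ points with empirical distribution $R$, then*

$$\mathbb E\,Q(\mathcal B(z_1,\dots,z_m);z_{m+1})\le V(R)+12\bar\rho(m).\tag{8}$$

*Proof.* Let $z_1,\dots,z_n$ be exchangeable, let $m<n$, and put $V_k\triangleq\mathbb EV(\hat z_{[k]})$. Draw $u_1,\dots,u_m$ independently and uniformly from $[n]$, and let $K\le m$ be the number of distinct values. Set $w=\mathcal A(z_{u_1},\dots,z_{u_m})$. Let $\Lambda(u)=\mathbb E[Q(w;z_t)|u]$ for an index $t$ that was not drawn. By exchangeability, this does not depend on the choice of $t$.

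Given $u$, the expected total loss of $w$ on the $K$ drawn points is at least $KV_K$. Applying (2) to the distribution $\hat z_{[n]}$ therefore gives

$$\mathbb E[KV_K+(n-K)\Lambda(u)]\le nV_n+n\rho(m).\tag{9}$$

Suppose first that the $z_t$ are i.i.d. with law $P$. Then $\Lambda(u)\ge V(P)$, and $g_k\triangleq k(V(P)-V_k)\ge0$ by concavity. Inequality (9) becomes $g_n\le\mathbb Eg_K+n\rho(m)$. Let $G_j=\max_{k\le2^j}g_k$. Taking $m=2^{j-1}$ for $2^{j-1}<n\le2^j$ yields $G_j\le G_{j-1}+2^j\rho(2^{j-1})$, with $G_0\le1$. For such $n$,

$$g_n\le1+2\sum_{l=0}^{j-1}2^l\rho(2^l)\le1+4\sum_{k\le n}\rho(k)\le5n\bar\rho(n).$$

This proves (7).

Now let $z_1,\dots,z_{2m}$ be drawn without replacement from the population. An i.i.d. sample of size $k\le2m$ from $R$ can be generated by drawing the pattern of ties among its indices and assigning the tie classes to distinct random members of $z_1,\dots,z_k$. Its empirical distribution has conditional mean $\hat z_{[k]}$. Concavity and (7) then give

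$$V(R)-5\bar\rho(k)\le V_k\le V(R).$$

Take $n=2m$ in (9). By exchangeability, the left side of (8) equals $\mathbb E\Lambda(u)$. At least $m$ indices are not drawn, and averaging over $m$ of them shows $\Lambda(u)\ge V_m\ge V^-\triangleq V(R)-5\bar\rho(m)$. Hence

$$\begin{aligned}
m\,\mathbb E[\Lambda-V^-]&\le\mathbb E[(2m-K)(\Lambda-V^-)]\\
&\le2m\rho(m)+\mathbb E[K(V(R)-V_K)]+10m\bar\rho(m)\le17m\bar\rho(m),
\end{aligned}$$

where we used (9) and $K\bar\rho(K)\le m\bar\rho(m)$. This proves (8). ∎

Combining (6) for $\Psi=-V$ with (5) and (7), respectively, gives

$$\mathbb EV(\hat x_{[n]})\le\mathbb EV(P_n)+9\eta(n),\tag{10}$$

$$\mathbb EV(P_0)\le\mathbb EV(P_n)+5\bar\rho(n)+8\eta(n).\tag{11}$$

### C. Tracking with a single call

We first treat walks of the kind customary in adaptive filtering.

**Assumption 2 (Independent innovations).** *Each $P_i$ is a function of independent variables $\omega_0,\dots,\omega_i$. Given all these variables, the samples are independent with $x_i\sim P_i$, and $\mathcal F_i$ is generated by the innovations and samples up to time $i$. If one $\omega_s$ with $s\ge1$ is replaced by an independent copy, the resulting path $P^{(s)}$ satisfies $\mathbb E\|P_t-P_t^{(s)}\|^2\le9\xi^2$ for all $t$.*

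The last condition holds when the increments $q_i$ are themselves the innovations. It also holds in the logistic example.

**Theorem 1 (Tracking performance of the bootstrap).** *Let $n=2m$. Draw $m$ points with replacement from the last $n$ samples, and let $w_i$ be the output of $\mathcal A$ on them. Under Assumptions 1 and 2, for all $i\ge n$,*

$$\mathbb E\,\mathrm{ER}(w_i;P_i)\le24\bar\rho(n)+12\,(n\beta+n^2\xi^2).\tag{12}$$

*Proof.* Relabel the window as $[n]$. The rule is equivalent to computing $w=\mathcal B(x_S)$ for a uniformly random ordered tuple $S$ of $m$ distinct indices. Let $t$ be uniform outside $S$. Given the path and the indices, $x_t$ is independent of $w$. By (8) and (10),

$$\mathbb EJ(w;P_t)=\mathbb EQ(w;x_t)\le\mathbb EV(P_n)+12\bar\rho(m)+9\eta(n).\tag{13}$$

It remains to bound $J(w;P_n)-J(w;P_t)=\sum_{s=t+1}^nJ(w;q_s)$. Condition on $S$, $t$ and the randomness of $\mathcal B$, and fix $s$. Let $w'$ be the output on samples from $P^{(s)}$, where each of these samples is maximally coupled with the original one.

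The pair formed by $w'$ and $(\omega_0,\dots,\omega_{s-1})$ is independent of $\omega_s$. Thus $\mathbb EJ(w';q_s)=\mathbb EJ(w';\bar q_s)\le\beta$. Given both paths, $w\ne w'$ with probability at most $\sum_{r\in S}\|P_r-P_r^{(s)}\|$. By the Cauchy–Schwarz inequality,

$$\mathbb EJ(w;q_s)\le\beta+2\sum_{r\in S}\mathbb E\big[\|q_s\|\,\|P_r-P_r^{(s)}\|\big]\le\beta+3n\xi^2.$$

Summing over $s$ adds at most $3\eta(n)$ to (13), and $\bar\rho(m)\le2\bar\rho(n)$. ∎

In particular, a polynomial-time learner yields a polynomial-time tracker.

### D. Tracking under general drift

Without Assumption 2, later increments can encode earlier ones. The data may then reveal $q_s$ to $\mathcal A$, and the preceding argument fails. We instead run the learner on many subsamples, so that one of them avoids every altered entry, and select a model on later data.

The number of candidates is exponential in $n\eta(n)$. The usual selection cost $\sqrt{\log(\text{number of candidates})/n}$ would then be $\sqrt{\eta(n)}\ge n\xi$, which would cancel the gain. The next lemma shows that learnability removes the square root.

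**Lemma 3 (Validation).** *Suppose some learner has learning curve $\rho$, and let $n$ be a multiple of $8$. Fix a distribution $P$ and models $w^1,w^2,\dots\in\mathcal W$. Put $p(j)\triangleq36\log(2j^2)/n$ and*

$$\Psi_\pm(R)\triangleq\sup_j\Big\{\pm\big[J(w^j;R)-J(w^j;P)\big]-\tfrac12\mathrm{ER}(w^j;P)-p(j)\Big\}.\tag{14}$$

*Then $\mathbb E\Psi_\pm(\hat y_{[n]})\le20\bar\rho(n)$ for i.i.d. $y_t\sim P$.*

*Proof.* Let $k=n/8$ and $\gamma=k/9$. For a bounded sequence $f$, define

$$\Phi(f)\triangleq\frac1\gamma\log\sum_j\frac{e^{\gamma f_j}}{2j^2},\qquad\text{so that}\qquad\sup_j\{f_j-2p(j)\}\le\Phi(f)\le\sup_jf_j.$$

Let $e_j=\mathrm{ER}(w^j;P)$ and $g_j(y)=J(w^j;P)-Q(w^j;y)$. The sequence $g(y)$ has mean zero and entries in $[-1,1]$. Split $[n]$ into $k$ blocks $B_l$ of size eight, take a fresh i.i.d. sample $y'_1,\dots,y'_k$, and set

$$X_l=\frac1k\,g(y'_l),\qquad Y_l=\mp\frac2n\sum_{t\in B_l}g(y_t).$$

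We claim that $\mathbb E\Phi(f+Y_l)\le\mathbb E\Phi(f+X_l)$ for every fixed $f$. For a bounded sequence $Z$, let $\nu_\tau$ be the probability vector proportional to $j^{-2}e^{\gamma(f_j+\tau Z_j)}$. Note that $\nu_0$ does not depend on $Z$. Taylor's formula gives

$$\Phi(f+Z)-\Phi(f)=\langle\nu_0,Z\rangle+\gamma\int_0^1(1-\tau)\operatorname{Var}_{\nu_\tau}(Z)\,d\tau.$$

The ratio $\nu_\tau/\nu_0$ lies between $e^{-2\gamma\|Z\|_\infty}$ and $e^{2\gamma\|Z\|_\infty}$. Since $\operatorname{Var}_\nu(Z)=\min_b\sum_j\nu_j(Z_j-b)^2$, the two variances agree up to the same factors.

We have $\|X_l\|_\infty\le1/k$ and $\|Y_l\|_\infty\le2/k$. Put $\sigma^2=\mathbb E\operatorname{Var}_{\nu_0}(X_l)$. The variance is a quadratic form and the $g(y_t)$ are independent and centered, so $\mathbb E\operatorname{Var}_{\nu_0}(Y_l)=\sigma^2/2$. The linear terms have mean zero, and $e^{2/3}<2$. Therefore

$$\mathbb E\Phi(f+Y_l)-\Phi(f)\le\frac\gamma4e^{4/9}\sigma^2\le\frac\gamma2e^{-2/9}\sigma^2\le\mathbb E\Phi(f+X_l)-\Phi(f),$$

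which proves the claim. Replacing the $Y_l$ by the $X_l$ one at a time, we obtain

$$2\,\mathbb E\Psi_\pm(\hat y_{[n]})\le\mathbb E\Phi\Big(\sum_lY_l-(e_j)_j\Big)\le\mathbb E\Phi\Big(\sum_lX_l-(e_j)_j\Big)\le V(P)-\mathbb EV(\hat y'_{[k]}).$$

The last step holds because the $j$th entry of the argument is $V(P)-J(w^j;\hat y'_{[k]})$. By (7), the right side is at most $5\bar\rho(k)\le40\bar\rho(n)$. ∎

We can now define the tracker. Let $n$ be a multiple of $16$ and let $m=n/8$. Relabel the last $2n$ times as a training block $T=[n]$ followed by a validation block $U=\{n+1,\dots,2n\}$.

1. Choose a uniformly random subset $I\subset T$ of size $n/2$.
2. Independently for $j=1,2,\dots$, draw a uniformly random ordered tuple $S_j$ of $m$ distinct elements of $I$, and set $w^j=\mathcal B(x_{S_j})$.
3. Return $\hat w=w^{\hat\jmath}$, where $\hat\jmath$ minimizes $J(w^j;\hat x_U)+2p(j)$.

Only indices $j\le e^{n/144}$ can be selected, so the procedure is finite.

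**Theorem 2 (Tracking performance of an arbitrary learner).** *Let $\mathcal A$ have learning curve $\rho$. Under Assumption 1 alone, the above tracker satisfies, for all $i\ge2n$,*

$$\mathbb E\,\mathrm{ER}(w_i;P_i)\le C\big(\bar\rho(n)+n\beta+n^2\xi^2\big).\tag{15}$$

*Proof.* Write $\varepsilon=\bar\rho(n)+\eta(n)$, so that $\varepsilon\ge1/n$. Apply Lemma 1 with length $2n$, independently of the tracker's randomness. Let $D=\{t:x_t\ne y_t\}$. Then $\mathbb E|D|\le8n\varepsilon$, and the event $\mathcal G=\{|D|\le n/4\}$ fails with probability at most $32\varepsilon$. Define $\tilde w^j=\mathcal B(y_{S_j})$, using the same internal randomness as for $w^j$.

*Step 1: some early subsample is unaltered.* On $\mathcal G$, let $j^*$ be the first $j$ for which $S_j$ avoids $D$. Off $\mathcal G$, let $j^*=1$. Given $D$ and $I$, on $\mathcal G$ each trial succeeds with probability at least

$$\Big(1-\frac{|D|}{3n/8}\Big)^{n/8}\ge e^{-|D|},$$

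since $1-u\ge e^{-2u}$ for $0\le u\le2/3$. Jensen's inequality gives $\mathbb E\log j^*\le\mathbb E|D|$, and so

$$\mathbb E\,p(j^*)\le C\varepsilon.\tag{16}$$

Put $\tilde w=\tilde w^{j^*}$. On $\mathcal G$ it equals $w^{j^*}$.

*Step 2: this candidate has small loss on $I^c=T\setminus I$.* Its input need not be i.i.d., because $D$ depends on $y$. However, (8) holds for every population. Condition on $(x,y)$ in $\mathcal G$, and let $t$ be uniform on $I^c\setminus D$, which is non-empty.

The law of $(S_{j^*},t)$ is invariant under permutations of $T\setminus D$. It is therefore that of a uniform sample without replacement from $T\setminus D$, a set with at least $2m$ elements. The internal randomness of call $j^*$ is independent of this sample. By (8),

$$\mathbb E[J(\tilde w;\hat y_{I^c\setminus D})\,|\,x,y]\le V(\hat y_{T\setminus D})+12\bar\rho(m).$$

Restoring the indices in $D$ moves each empirical distribution by at most $2|D|/n$. Accounting also for the failure of $\mathcal G$, and then using concavity, we find

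$$\mathbb EJ(\tilde w;\hat y_{I^c})\le\mathbb EV(\hat y_T)+C\varepsilon\le\mathbb EV(P_0)+C\varepsilon.\tag{17}$$

*Step 3: it has small loss on $U$.* Given $\mathcal F_0$, the tracker's randomness and $y_I$, the list $(\tilde w^j)$ is fixed, while $y_{I^c}$ and $y_U$ are i.i.d. samples from $P_0$. Lemma 3 applies to both samples. The supremum in (14) may be evaluated at the data-dependent index $j^*$.

Using $\Psi_-$ on the $n/2$ points $y_{I^c}$, for which the penalty is $2p$, we get from (16) and (17)

$$\tfrac12\mathbb E\,\mathrm{ER}(\tilde w;P_0)\le\mathbb E\big[J(\tilde w;\hat y_{I^c})-V(P_0)+2p(j^*)\big]+C\varepsilon\le C\varepsilon.$$

Using $\Psi_+$ on $y_U$ then gives $\mathbb EJ(\tilde w;\hat y_U)\le\mathbb EV(P_0)+C\varepsilon$. Replacing $\tilde w$ by $w^{j^*}$ and $y_U$ by $x_U$ costs at most $\Pr(\mathcal G^c)+\mathbb E|D|/n\le C\varepsilon$. By the choice of $\hat\jmath$ and (16),

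$$\mathbb E\big[J(\hat w;\hat x_U)+2p(\hat\jmath)\big]\le\mathbb EV(P_0)+C\varepsilon.\tag{18}$$

*Step 4: the selected candidate is good at the current time.* The model $\hat w$ may have been trained on altered entries. Here we use that training precedes validation: given the tracker's randomness, the actual list $(w^j)$ is determined by $\mathcal F_n$.

Form $\Psi_\pm$ from this list and $P=P_n$. These functionals are bounded, convex and 1-Lipschitz. Applying (6) from time $n$, together with Lemma 3, gives

$$\mathbb E\Psi_-(\hat x_U)\le C\varepsilon,\qquad\mathbb E\Psi_+(P_{2n})\le C\varepsilon.\tag{19}$$

Evaluate the first supremum at $\hat\jmath$ and add (18). By (11),

$$\mathbb E\big[\tfrac12\mathrm{ER}(\hat w;P_n)+p(\hat\jmath)\big]\le\mathbb EV(P_0)-\mathbb EV(P_n)+C\varepsilon\le C\varepsilon.$$

Evaluating the second supremum at $\hat\jmath$ now gives

$$\mathbb EJ(\hat w;P_{2n})\le\mathbb E\big[V(P_n)+\tfrac32\mathrm{ER}(\hat w;P_n)+p(\hat\jmath)\big]+C\varepsilon\le\mathbb EV(P_n)+C\varepsilon.$$

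Finally, (11) applied from time $n$ gives $\mathbb EV(P_n)\le\mathbb EV(P_{2n})+C\varepsilon$. ∎

Rounding $n$ up to a multiple of $16$ changes (15) by at most a constant factor, so (3) follows. This tracker makes exponentially many calls to $\mathcal A$. We do not know whether polynomially many suffice without Assumption 2.

### E. Optimality

Let $\mathcal X=\{0\}\cup([M]\times\{0,1\})$. A sample is either empty or a site $j$ with a label $b$. For $v\in[0,1]^M$, put

$$\ell(v;0)=0,\qquad\ell(v;(j,b))=(v_j-b)^2.$$

Write $L(v)$ for the mean of $\ell(v;\cdot)$ under the current distribution, and $L^*=\min_vL(v)$.

**Lemma 4 (A hard environment).** *Let $0<a\le1$, and let the positive integers $M,N$ satisfy $aN\le M\le N$ and $\max\{N\beta,N^2\xi^2\}\ge a$. For each $i\ge N$, there is an environment satisfying Assumptions 1 and 2 in which $L\le a/2$ and every estimate $v$ computed at time $i$ has*

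$$\mathbb E[L(v)-L^*]\ge a/64.$$

*If $\beta>0$, a single environment has this property at infinitely many times.*

*Proof.* Give each site probability $a/(2M)$ and label mean $(1+\theta_j)/2$, with $\theta_j\in[-1,1]$. Then $L\le a/2$. Changing $\theta_j$ by $\delta$ moves the distribution by $a|\delta|/(4M)$. Keep $\theta=0$ until time $i-N$.

If $N\beta\ge a$, move each $\theta_j$ linearly over $N$ steps to an independent random sign contained in $\omega_0$. Each increment has norm $a/(4N)\le\beta$, and both assumptions hold.

Otherwise $N^2\xi^2\ge a$. Let $r=\lfloor N/M\rfloor\ge N/(2M)$. Move the sites one after another, each for $r$ steps, by

$$\theta_j\leftarrow\theta_j+\omega\,(1-|\theta_j|)/\sqrt r,$$

with a fresh random sign $\omega$ at every step. The increments have conditional mean zero, and

$$\|q_t\|^2\le\frac{a^2}{16M^2r}\le\frac{a^2}{8MN}\le\frac a{8N^2}\le\xi^2.$$

Resampling one sign changes $\theta_j$ by at most $2/r$ in mean square. Each later step at that site multiplies this by at most $1+1/r$. Hence $\mathbb E\|P_t-P_t^{(s)}\|^2\le2e\,\xi^2\le9\xi^2$.

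Let $\sigma^2$ be the final variance of $\theta_j$. Then $\mathbb E|\theta_j|\le\sigma$ at all times. Summing the variances of the $r$ steps gives $\sigma^2\ge(1-\sigma)^2$, so $\sigma\ge1/2$.

In both cases, the paths of different sites are independent, and each final label mean has variance at least $1/16$. The sequence of visited sites is independent of these paths. Site $j$ is unvisited during the last $N$ steps with probability at least $1-Na/(2M)\ge1/2$. On this event, the data are independent of the final $\theta_j$. Therefore

$$\mathbb E[L(v)-L^*]=\frac a{2M}\sum_j\mathbb E\Big(v_j-\frac{1+\theta_j}2\Big)^2\ge\frac a{64}.$$

If $\beta>0$, return $\theta$ linearly to zero in $\lceil1/\beta\rceil$ steps and repeat with fresh signs. Both assumptions are preserved. ∎

**Theorem 3 (Optimality).** *Let $\rho$ be non-increasing, with $\rho(1)=1$ and $n\rho(n)$ non-decreasing. Given $\xi$ and $\beta$, there is a problem that admits a learner with learning curve $\rho$ and has the following property. For every sufficiently large $i$, some environment satisfying Assumptions 1 and 2 forces every tracker to have*

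$$\mathbb E\,\mathrm{ER}(w_i;P_i)\ge c\,\min_{n\ge1}\{\rho(n)+n\beta+n^2\xi^2\}.\tag{20}$$

*If $\beta>0$, the bound holds for $\limsup_{i\to\infty}\mathbb E\,\mathrm{ER}(w_i;P_i)$ in a single environment.*

*Proof.* Let $3a$ be the minimum in (20), so that $0<a\le1$. Let $N$ be the least integer with $\eta(N)\ge2a$, and let $M=\lceil aN\rceil$. Lemma 4 applies to these values.

We have $\rho(N)\ge a/2$. This is clear for $N=1$. Otherwise $\rho(N-1)\ge3a-\eta(N-1)>a$, and $\rho(N)\ge\rho(N-1)/2$.

Take models $w=(\lambda,v)\in[0,1]\times[0,1]^M$ and the loss

$$Q(w;x)=(1-\lambda)\,\ell(v;x)+a\lambda^2\in[0,1].$$

The risk is $F(\lambda,L(v))$, where $F(\lambda,L)=(1-\lambda)L+a\lambda^2$. The best weight is $\lambda(L)=\min\{1,L/(2a)\}$. The function $f(L)=F(\lambda(L),L)$ is non-decreasing and 1-Lipschitz, and $V=f(L^*)$.

*Stationary performance.* The choice $\lambda=1$ has excess risk at most $a$.

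Alternatively, given $2k$ samples, let $v_j$ be the mean label at site $j$ among the first $k$, or $1/2$ if there is none. If the site has probability $\pi_j>0$ and is seen $k_j$ times, the mean-square error is at most $1/(2k_j+2)$. Since $\mathbb E[1/(k_j+1)]\le1/(k\pi_j)$, we get $\mathbb E[L(v)-L^*]\le M/(2k)$.

Estimate $L=L(v)$ by its average $\hat L$ over the other $k$ samples. This estimate has variance at most $L/k$. Use the weight $\lambda(\hat L)$, whose additional cost is $F(\lambda(\hat L),L)-f(L)$.

- If $L\le4a$, optimality of $\lambda(\hat L)$ for $\hat L$ bounds this cost by $(L-\hat L)(\lambda(L)-\lambda(\hat L))\le(L-\hat L)^2/(2a)$. Its mean is at most $2/k$.
- If $L>4a$, the cost is at most $L$ and vanishes unless $\hat L<L/2$. By Chebyshev's inequality, its mean is at most $4/k$.

The second rule thus has excess risk at most $5M/k$. Choosing between the two rules, we achieve $\min\{a,15M/n\}$ from $n$ samples. For $n\le N$, we have $a\le2\rho(n)$. For $n>N$,

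$$\frac{15M}n\le\frac{15(2N\rho(N)+1)}n\le45\rho(n).$$

So the problem with loss $Q/45$ admits a learner with curve $\rho$.

*Tracking performance.* In the environment of Lemma 4, $\lambda^*=L^*/(2a)\le1/4$. The excess risk for $Q$ is

$$(1-\lambda)(L(v)-L^*)+a(\lambda-\lambda^*)^2\ge\tfrac18(L(v)-L^*).$$

Indeed, the first term suffices when $\lambda\le1/2$. Otherwise the second is at least $a/16\ge L(v)/8$. Lemma 4 gives an expected excess risk of at least $a/512$. Dividing by $45$ proves (20). ∎

The curves in Theorem 3 satisfy $\bar\rho(n)\le(1+\log n)\rho(n)$, which bounds the gap between (3) and (20). The theorem is a worst case over the problems that share a learning curve, and it concerns individual times. A particular problem, or an average over time, may have a smaller error.

## III. Application to Learning Algorithms

### A. Least-Squares Estimation

Let $x=(h,b)$ with $b\in[0,1]$, where $h\in\mathbb R^M$ has non-negative entries summing to at most one. Let $\mathcal W=[0,1]^M$ and $Q(w;x)=(b-h^{\mathsf T}w)^2$. We assume neither a linear model nor a lower bound on the regressor covariance.

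**Corollary 1 (Tracking performance of least squares).** *Put $\varepsilon=\min\{1,(M\xi)^{2/3}+(M\beta)^{1/2}\}$. For large $i$, the minimax tracking error under Assumption 1 lies between $c\varepsilon$ and $C\varepsilon\log(e/\varepsilon)$.*

*Proof.* With targets in $[0,1]$, least squares over a convex set of $[0,1]$-valued functions in an $M$-dimensional linear space has expected excess risk at most $CM/n$ for every distribution [22, Sec. 5.1]. Thus $\bar\rho(n)\le C(M/n)\log(en/M)$ for $n\ge M$. If $\varepsilon<1$, apply Theorem 2 with $n$ of order $M/\varepsilon$. If $\varepsilon=1$, the upper bound is trivial.

For the lower bound, restrict $h$ to zero and the coordinate vectors. Apply Lemma 4 with $a=\varepsilon/4$ and $N=\lfloor M/a\rfloor\ge M/(2a)$. If $(M\beta)^{1/2}\ge2a$, then $N\beta\ge a$. Otherwise $(M\xi)^{2/3}\ge2a$, and then $N^2\xi^2\ge a$. ∎

### B. Learners with Power-Law Curves

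**Corollary 2 (Tracking exponents).** *Let $\rho(n)=\min\{1,(d/n)^\alpha\}$ with $d\ge1$ and $0<\alpha<1$. Over all problems admitting this curve, the worst optimal tracking error under Assumption 1 is, for large $i$ and up to factors depending only on $\alpha$,*

$$\min\Big\{1,\ (d\xi)^{\frac{2\alpha}{2+\alpha}}+(d\beta)^{\frac\alpha{1+\alpha}}\Big\}.\tag{21}$$

*Proof.* We have $\bar\rho(n)\le\rho(n)/(1-\alpha)$. Minimize over $n$ in Theorems 2 and 3. ∎

For $\alpha=1/2$, the rate is $(d\xi)^{2/5}+(d\beta)^{1/3}$. When $\beta=\xi$, this is the rate $(d\xi)^{1/3}$ of [7], [8]. When $\beta=0$, the exponent improves from $1/3$ to $2/5$ for every problem learnable at the parametric rate, including non-convex problems and those without uniform convergence.

### C. Improper Learners

Definition 1 compares the learner with the same set $\mathcal W$ in which it takes values. Some rules instead compete with a smaller benchmark class $\mathcal H\subset\mathcal W$ and come with a leave-one-out guarantee. Multiclass classification is an example [23].

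**Corollary 3 (Leave-one-out learners).** *Define $V$ and $\mathrm{ER}$ using the infimum over $\mathcal H$. Suppose a rule $\mathcal B$ satisfies*

$$\mathbb EQ(\mathcal B(z_1,\dots,z_m);z_{m+1})\le V(\hat z_{[m+1]})+\delta$$

*for any $m+1$ points presented in uniformly random order. Apply it to $m$ points drawn without replacement from the last $2m$ samples. Under Assumptions 1 and 2, its tracking error is at most $\delta+12\eta(2m)$ for all $i\ge2m$.*

*Proof.* By concavity of $V$, the hypothesis implies (8) with $\delta$ in place of $12\bar\rho(m)$. Inequality (10) needs only that $V$ is concave and 1-Lipschitz. The proof of Theorem 1 uses no other property of the learner. ∎

## References

[1] S. Vlaski, E. Rizk, and A. H. Sayed, "Tracking performance of online stochastic learners," *IEEE Signal Process. Lett.*, 2020.

[2] A. H. Sayed, *Adaptive Filters*. Wiley, 2008.

[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, 2023.

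[4] S. Khodadadian, "Stochastic tracking of drifting affine fixed points," arXiv:2610.25699, 2026.

[5] P. L. Bartlett, "Learning with a slowly changing distribution," in *Proc. COLT*, 1992.

[6] R. D. Barve and P. M. Long, "On the complexity of learning from drifting distributions," *Inf. Comput.*, 1997.

[7] P. M. Long, "The complexity of learning according to two models of a drifting environment," *Mach. Learn.*, 1999.

[8] M. Mohri and A. Muñoz Medina, "New analysis and algorithm for learning with drifting distributions," in *Proc. ALT*, 2012.

[9] S. Hanneke and L. Yang, "Statistical learning under nonstationary mixing processes," in *Proc. AISTATS*, 2019.

[10] A. Mazzetto and E. Upfal, "An adaptive algorithm for learning with unknown distribution drift," in *Proc. NeurIPS*, 2023.

[11] T. Brock and T. Nagler, "Fast rates for nonstationary weighted risk minimization," arXiv:2602.05742, 2026.

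[12] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[13] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Relat. Fields*, 2015.

[14] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, 2010.

[15] S. Dughmi, Y. H. Kalayci, and G. York, "Is transductive learning equivalent to PAC learning?" arXiv:2405.05190, 2024.

[16] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[17] R. Tibshirani and K. Knight, "Model search by bootstrap 'bumping'," *J. Comput. Graph. Statist.*, 1999.

[18] M. A. Fischler and R. C. Bolles, "Random sample consensus," *Commun. ACM*, 1981.

[19] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.

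[20] T. Liang, A. Rakhlin, and K. Sridharan, "Learning with square loss: Localization through offset Rademacher complexity," in *Proc. COLT*, 2015.

[21] C. Villani, *Topics in Optimal Transportation*. Amer. Math. Soc., 2003.

[22] V. Koltchinskii, *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer, 2011.

[23] P. Dewasurendra, "Two dimensions govern agnostic multiclass transductive learning," arXiv:2608.25326, 2026.
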